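# The Width of a Collision in Neural PDE Solvers: Optimal Neuron Counts for Gaussian Jets

Claude

*Autonomous unpublished manuscript*

## Abstract

Colliding fixed-variance Gaussians converge to combinations of Gaussian derivatives, called jets. The jets of order at most $L$ in $\mathbb R^d$ form a space of dimension $N_L=\binom{L+d}{d}$, and Zuazua's analysis of the coercivity gap realizes them with $N_L$ neurons. We determine how far this count can be lowered.

For $d\ge3$ and $L\ge3$, the least width that realizes every jet as an $H^1$-limit is $(1+o(1))N_L/(d+1)$ as $d+L\to\infty$. The centers are real, and the weights grow with the same power of the collision scale as before. The formula fails for $d\le2$ and for $L\le2$.

We deduce the sharp exponential worst-case rate of the Gaussian Ritz method, in each dimension $d\ge3$, for solutions with geometrically decaying Hermite tails. We also show that, in degree at least three and with at least four variables, the maximal real and complex Waring ranks are asymptotic to the generic rank as the degree or the number of variables grows.

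## 1. Introduction

### 1.1. Problem formulation and main results

Let $G(x)=(4\pi)^{-d/2}e^{-|x|^2/4}$. The neural solver studied in [13] minimizes the energy of $-\Delta u+u=f$ over
$$
\mathcal M_P=\Big\{\sum_{j=1}^P w_jG(\cdot-x_j):\ w_j\in\mathbb R,\ x_j\in\mathbb R^d\Big\}\subset H^1(\mathbb R^d).
$$
This class is not closed for $P\ge2$. Merging centers with diverging weights produce elements of the jet spaces
$$
V_L=\operatorname{span}\{D^\alpha G:|\alpha|\le L\},\qquad \dim V_L=N_L=\binom{L+d}{d}.
$$
The approximation rates of [13] rest on the inclusion $V_L\subset\overline{\mathcal M_{N_L}}$, proved in its Lemma 5.3. Here and below, closures and distances are taken in $H^1$. Remark 5.8 of that paper regards $N_L$ as the right count for its construction, and this is so when the centers are chosen independently of the jet.

A solver also trains the centers, so the relevant quantity is
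$$
P_*(d,L):=\min\{P:\ V_L\subset\overline{\mathcal M_P}\}.
$$
Each neuron has $d+1$ parameters, which leads to $P_*\ge N_L/(d+1)$. However, all the centers in a collision tend to one point, and the limit may retain only part of their freedom. On the line, $P_*$ is twice the parameter count. In the plane it is asymptotically $3/2$ times that count.

We show that this loss disappears from dimension three onward. Our results are the following.

1. **The optimal count.** There is an absolute constant $C$ such that, for all $d\ge3$ and $L\ge3$,
$$
\frac{N_L}{d+1}\le P_*(d,L)\le\Big(1+C(d+L)^{-1/11}\Big)\frac{N_L}{d+1}.
$$
The explicit bound $P_*(d,L)\le N_{L+d}/(d+1)$ also holds (Theorem 6.1).

2. **The same order of parameter escape.** At collision scale $h$, the construction has error $O(h)$ and weights $O(h^{-L})$, as in [13]. The constants depend on $d$ and $L$.

3. **A sharp state rate.** Fix $d\ge3$ and $\beta>0$. Among solutions in the unit ball that lie within $e^{-\beta L}$ of $V_L$ for every $L$, the worst error at width $P$ is
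$$
\exp\big(-(\beta+o(1))((d+1)!\,P)^{1/d}\big).
$$
For the best linear trial spaces, $(d+1)!$ is replaced by $d!$ (Theorem 6.3).

4. **Sums of powers.** The upper bounds in the first item also apply to the Waring rank of every real or complex form of degree $L$ in $d+1$ variables (Corollary 6.4).

### 1.2. Literature review

Fernández [7] described $\overline{\mathcal M_P}$ on the line, where $P_*(1,L)=L+1$. Fernández and Zuazua [8, Proposition 2.4] proved that the number of neurons needed for a planar jet $p(\partial)G$ is the dimension of the span of $p$ and its derivatives. They also treated quadratic symbols in every dimension. By counting parameters, they showed that the planar formula fails for cubics in eight variables [8, Remark 2.2].

Our lower bounds on $P_*$ use the arguments of [8]. Related dimension counts go back to Iarrobino's work on compressed algebras [9]. The new part of Theorem 6.1 is the upper bound.

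Matching moments of degree at most $L$ with free nodes amounts to writing a form of degree $L$ as a combination of powers of linear forms. By the Alexander–Hirschowitz theorem [2], a generic complex form needs $\lceil N_L/(d+1)\rceil$ terms, apart from quadrics and four further cases. This does not settle the collision problem. After rescaling, the moments of a jet approach the special subspace where all moments of degree below $L$ vanish, and we need real, bounded nodes along the way.

Blekherman and Teitler [3] proved that every real or complex form has rank at most twice the generic rank. This is the best general asymptotic bound we know of, and their argument adapts to collisions (Remark 2.2). We remove the factor two. For ternary forms no such result is possible: De Paris [5] showed that the maximal complex rank is asymptotic to $L^2/4$, whereas the generic rank is asymptotic to $L^2/6$.

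Two earlier techniques enter the proof.

- The degeneration in Section 4 follows Viro's patchworking method, as developed for systems in [11], and Draisma's use of Voronoi cells to bound secant dimensions [6]. In [6] each monomial is assigned to one dominant node. Our pattern gives each monomial exactly two dominant nodes, so that the moments cancel while the Jacobian keeps full rank.
- Lemma 5.1 is a version of the stationarity argument of Ådlandsvik [1] and of Blomenhofer and Casarotti [4]. We include a proof, and apply it to whole cancelling configurations in place of single nodes.

### 1.3. Structure of the paper

Section 2 reduces the upper bound to the construction of one stencil. Section 3 gives the lower bounds. Sections 4 and 5 construct the stencil for high orders and for high dimensions, respectively. Section 6 combines these results and draws the consequences. Section 7 discusses their scope.

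## 2. The abstract mechanism

### 2.1. Regular null stencils

Let $\Pi_L$ be the space of real polynomials of degree at most $L$ on $\mathbb R^d$, and fix a norm on its dual $\Pi_L^*$. A *stencil* with $P$ nodes is a vector $\theta=(c_j,z_j)_{j=1}^P\in(\mathbb R\times\mathbb R^d)^P$. The *moment map* is
$$
M_L(\theta)=\sum_{j=1}^P c_j\delta_{z_j}\in\Pi_L^*,
$$
with coordinates $\sum_jc_jz_j^\alpha$ for $|\alpha|\le L$.

The stencil is *null* if $M_L(\theta)=0$. Such objects are known as null rules in numerical integration [10]. It is *regular* if the differential $DM_L(\theta)$, taken in the weights and the nodes, is onto. We write $R(d,L)$ for the least number of nodes in a regular null stencil.

### 2.2. One stencil realizes every jet

**Proposition 2.1 (Realization from a regular null stencil).** *Suppose that there is a regular null stencil with $P$ nodes. Then there is a constant $C$, depending on $d$, $L$ and the stencil, with the following properties.*

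*(a) Every $\mu\in\Pi_L^*$ equals $\sum_{j=1}^Pc_j\delta_{z_j}$ for some stencil with $|z_j|\le C$ and $\sum_j|c_j|\le C\|\mu\|$.*

*(b) For every $q\in V_L$ and $0<h\le1$, there is $q_h=\sum_{j=1}^Pw_jG(\cdot-x_j)$ such that*
$$
|x_j|\le Ch,\qquad \sum_j|w_j|\le Ch^{-L}\|q\|_{H^1},\qquad \|q_h-q\|_{H^1}\le Ch\|q\|_{H^1}. \tag{2.1}
$$
*In particular, $P_*(d,L)\le R(d,L)$.*

*Proof.* Let $U$ be a bounded neighborhood of the given stencil. By the submersion theorem, $M_L(U)$ contains a closed ball of some radius $\eta>0$ about the origin. For $\mu\ne0$, solve $M_L(\theta)=\eta\mu/\|\mu\|$ in $U$ and multiply the weights by $\|\mu\|/\eta$. For $\mu=0$, take zero weights. This proves (a).

Write $q=\sum_{|\alpha|\le L}a_\alpha D^\alpha G$ and apply (a) to the functional
$$
\mu_h(z^\alpha)=(-h)^{-|\alpha|}\alpha!\,a_\alpha,\qquad \|\mu_h\|\le Ch^{-L}\|q\|_{H^1}.
$$
Set $w_j=c_j$ and $x_j=hz_j$. Uniformly for bounded $z$,
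$$
G(\cdot-hz)=\sum_{|\alpha|\le L}\frac{(-h)^{|\alpha|}z^\alpha}{\alpha!}D^\alpha G+O(h^{L+1})\quad\text{in }H^1.
$$
Multiply by the weights and sum. The Taylor polynomials add up to $q$, and the remainders contribute at most $Ch\|q\|_{H^1}$. ∎

**Remark 2.2 (The factor two).** A regular stencil, joined to a copy of itself with opposite weights, is regular and null. This is the argument of [3] in the present language. The two copies supply the same tangent directions, so half of the parameters are wasted. The constructions below obtain cancellation with almost no such repetition.

## 3. Lower bounds for the Gaussian class

The moments of a mixing measure are not continuous functions of the state, but a damped version is. We have
$$
\int_{\mathbb R^d}G(x-\xi)D^\alpha G(x)\,dx=(8\pi)^{-d/2}D^\alpha e^{-|\xi|^2/8}.
$$
Hence there is a linear map $\varphi\mapsto\psi_\varphi$ on polynomials, sending each $\Pi_L$ bijectively onto $V_L$, such that
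$$
\int_{\mathbb R^d}G(x-\xi)\psi_\varphi(x)\,dx=e^{-|\xi|^2/8}\varphi(\xi). \tag{3.1}
$$
For $v\in H^1$, put $\mu_v(\varphi)=\int v\,\psi_\varphi$. This is continuous in $v$ for each $\varphi$, and
$$
v=\sum_jw_jG(\cdot-x_j)\quad\Longrightarrow\quad \mu_v=\sum_jw_je^{-|x_j|^2/8}\delta_{x_j}. \tag{3.2}
$$
The jet $D_\xi^\alpha\big[e^{|\xi|^2/8}G(\cdot-\xi)\big]_{\xi=0}$ corresponds to the functional $\varphi\mapsto D^\alpha\varphi(0)$. Thus $q\mapsto\mu_q$ identifies $V_L$ with the functionals that vanish on all monomials of degree greater than $L$.

**Proposition 3.1 (Parameter and rank obstructions).** *Let $d,L\ge1$.*

*(a) If $(d+1)P<N_L$, then $V_L\cap\overline{\mathcal M_P}$ lies in a proper algebraic subset of $V_L$.*

*(b) One has $P_*(d,L)\ge N_{\lfloor L/2\rfloor}+N_{\lfloor (L-1)/2\rfloor}$.*

*Proof.* In (a), the $N_L$ coordinates of $M_L$ are polynomials in fewer than $N_L$ variables, so they satisfy a nonzero polynomial relation. By (3.2) and continuity, $\mu_v|_{\Pi_L}$ satisfies that relation for every $v\in\overline{\mathcal M_P}$. The claim follows because $q\mapsto\mu_q|_{\Pi_L}$ is an isomorphism from $V_L$ onto $\Pi_L^*$.

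For (b), consider the bilinear form $(\varphi,\varphi')\mapsto\mu_v(\varphi\varphi')$ on $\Pi_L$. By (3.2), its rank is at most $P$ for $v\in\mathcal M_P$, and hence for $v\in\overline{\mathcal M_P}$. Choose $q\in V_L$ with
$$
\mu_q(\varphi)=\int_{[0,1]^{d-1}}\varphi_L(1,y)\,dy,
$$
where $\varphi_L$ is the homogeneous part of degree $L$. The form then pairs degree $j$ only with degree $L-j$. If $\varphi\neq0$ is homogeneous of degree $j\le L/2$, then $\mu_q(\varphi\cdot\xi_1^{L-2j}\varphi)>0$. Each block therefore has maximal rank, and the ranks add up to $N_{\lfloor L/2\rfloor}+N_{\lfloor(L-1)/2\rfloor}$. ∎

For fixed $d$ and $L\to\infty$, the bound in (b) is asymptotic to $2^{1-d}N_L$. At leading order, it exceeds $N_L/(d+1)$ exactly when $d\le2$.

## 4. A lattice construction for high orders

We place the nodes at widely separated scales, so that each moment equation has two leading terms. Each node is responsible for up to $d+1$ of these equations, and the leading system is triangular.

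### 4.1. A quadratic function with paired minima

Write $s(x)=x_1+\dots+x_d$ and $A=\{0,e_1,\dots,e_d\}$.

**Lemma 4.1 (Paired minima).** *Let $d\ge3$. There exist an abelian group $\Gamma$ of order $d+1$, a homomorphism $\chi:\mathbb Z^d\to\Gamma$, and a quadratic polynomial $Q:\mathbb Z^d\to\mathbb Z$ such that:*

*(a) $\chi$ maps $A$ bijectively onto $\Gamma$;*

*(b) for each $a\in A$, the minimum of $Q$ on $\{x:\chi(x)=\chi(a)\}$ is attained at exactly two points, namely $a$ and a point $a^*\in\{0,1\}^d$ with $s(a^*)>s(a)$.*

*Proof.* We first find $\chi$, points $a^*$ with $\chi(a^*)=\chi(a)$, and an integer-valued quadratic $Q_0$ such that
$$
Q_0(0)=Q_0(0^*)=1,\qquad Q_0(e_i)=Q_0(e_i^*)=0,\qquad Q_0\ge2\ \text{ elsewhere on }\{0,1\}^d. \tag{4.1}
$$

*The case $d=3$.* Take $\Gamma=(\mathbb Z/2)^2$, and let $\chi(e_1),\chi(e_2),\chi(e_3)$ be its nonzero elements. Put $a^*=(1,1,1)-a$ and $Q_0=\frac12(s-1)(s-2)$. The eight points $a,a^*$ exhaust the cube, $\chi(a^*)=\chi(a)$, and (4.1) holds.

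*The case $d\ge4$.* Take $\Gamma=\mathbb Z/(d+1)$ and $\chi(x)=\sum_i i\,x_i$. Put
$$
0^*=e_1+e_d,\qquad e_1^*=e_2+e_d,\qquad e_2^*=e_3+e_d,\qquad e_i^*=e_1+e_{i-1}\quad(3\le i\le d).
$$
Again $\chi(a^*)=\chi(a)$. Define
$$
Q_0(x)=\tfrac12(s(x)-1)(s(x)-2)+\sum_{i<j}\gamma_{ij}x_ix_j,
$$
where $\gamma_{ij}=0$ if $e_i+e_j\in\{e_1^*,\dots,e_d^*\}$, $\gamma_{1d}=1$, and $\gamma_{ij}=2$ otherwise.

At vertices of the cube with $s\le2$, (4.1) follows directly. Every pair with $\gamma_{ij}=0$ has exactly one index in $\{1,d\}$. Any three indices therefore contain a pair with $\gamma_{ij}\ge1$, so $Q_0\ge2$ when $s=3$. When $s\ge4$, the first term alone is at least $3$. This proves (4.1).

In both cases, set
$$
Q(x)=Q_0(x)+K\sum_ix_i(x_i-1).
$$
The added sum vanishes on the cube. At every other lattice point it is at least $\frac12\|x\|_\infty^2$, while $|Q_0(x)|\le C\|x\|_\infty^2$. For a large integer $K$ we thus have $Q\ge2$ off the cube, and the lemma follows from (4.1). ∎

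The pattern uses $2(d+1)$ vertices of the cube, and so requires $d+1\le2^{d-1}$. This is the threshold found after Proposition 3.1.

### 4.2. Solving the moment equations

**Theorem 4.2 (Lattice stencil).** *For $d\ge3$ and $L\ge0$,*
$$
R(d,L)\le\frac{N_{L+d}}{d+1}.
$$

*Proof.* **Step 1: the index set.** The set
$$
B=\{\lambda\in\mathbb Z^d:\ \lambda_i\ge-1\text{ for all }i,\ s(\lambda)\le L\}
$$
has $N_{L+d}$ elements. Choose $g\in\Gamma$ such that $\Lambda=B\cap\chi^{-1}(g)$ has at most $N_{L+d}/(d+1)$ elements. We use one node for each $\lambda\in\Lambda$.

For a multi-index $\alpha$ with $|\alpha|\le L$, let $a(\alpha)\in A$ be determined by $\chi(a(\alpha))=\chi(\alpha)-g$. Put
$$
\lambda(\alpha)=\alpha-a(\alpha),\qquad \lambda^*(\alpha)=\alpha-a(\alpha)^*.
$$
Both points belong to $\Lambda$, and
$$
s(\lambda^*(\alpha))<s(\lambda(\alpha)). \tag{4.2}
$$
For every $\lambda\in\Lambda$ we have $\chi(\alpha-\lambda)=\chi(a(\alpha))$. By Lemma 4.1, the integer
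$$
n(\alpha,\lambda):=Q(\alpha-\lambda)-Q(a(\alpha))
$$
is nonnegative, and it vanishes exactly for $\lambda\in\{\lambda(\alpha),\lambda^*(\alpha)\}$.

**Step 2: rescaled unknowns.** Introduce nonzero real variables $y_{\lambda,a}$, for $\lambda\in\Lambda$ and $a\in A$, and set
$$
m_\lambda(\alpha)=y_{\lambda,0}\prod_{i=1}^d\Big(\frac{y_{\lambda,e_i}}{y_{\lambda,0}}\Big)^{\alpha_i-\lambda_i}.
$$
Then $m_\lambda(\lambda+a)=y_{\lambda,a}$ for $a\in A$.

Since $Q$ is quadratic, $Q(\alpha-\lambda)-Q(\alpha)$ is an affine function of $\alpha$. For each $\tau>0$ there are therefore $c_\lambda\in\mathbb R$ and $z_\lambda\in\mathbb R^d$, depending smoothly on $y$, such that
$$
c_\lambda z_\lambda^\alpha=\tau^{Q(\alpha-\lambda)-Q(\alpha)}\,m_\lambda(\alpha)\qquad\text{for all multi-indices }\alpha.
$$
After multiplication by nonzero constants, the moments of this stencil become
$$
F_\alpha(y,\tau):=\tau^{Q(\alpha)-Q(a(\alpha))}\sum_{\lambda\in\Lambda}c_\lambda z_\lambda^\alpha=\sum_{\lambda\in\Lambda}\tau^{n(\alpha,\lambda)}m_\lambda(\alpha),\qquad|\alpha|\le L. \tag{4.3}
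$$
The last expression is a polynomial in $\tau$. At $\tau=0$ it reduces to
$$
F_\alpha(y,0)=y_{\lambda(\alpha),a(\alpha)}+m_{\lambda^*(\alpha)}(\alpha). \tag{4.4}
$$

**Step 3: the triangular system.** Call $y_{\lambda(\alpha),a(\alpha)}$ the *pivot* of equation $\alpha$. Different equations have different pivots, because $\alpha=\lambda(\alpha)+a(\alpha)$. Give all other variables the value $1$, and order the equations by increasing $s(\lambda(\alpha))$.

The second term of (4.4) is a Laurent monomial in the variables $y_{\lambda^*(\alpha),a}$, $a\in A$. By (4.2), each of these variables is either fixed or the pivot of an earlier equation. We can therefore solve $F(y,0)=0$ successively, and every pivot equals $1$ or $-1$. For the same reason, the Jacobian of $F(\cdot,0)$ with respect to the pivots is triangular with unit diagonal.

**Step 4: positive $\tau$.** By the implicit function theorem, for small $\tau>0$ there is a real solution of $F(y,\tau)=0$, with nonzero entries, at which this Jacobian is still invertible. Fix such a $\tau$. By (4.3), the stencil $(c_\lambda,z_\lambda)_{\lambda\in\Lambda}$ is null.

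The map $F(\cdot,\tau)$ is the composition of $y\mapsto(c_\lambda,z_\lambda)_\lambda$, the moment map, and an invertible diagonal matrix. Its differential is onto, so $DM_L$ is onto as well. ∎

## 5. A product construction for high dimensions

Theorem 4.2 is efficient when $L$ is large compared with $d^2$. For large $d$, we instead combine many projective images of one small null stencil.

### 5.1. Generic images of a subspace

Let $W_L$ be the space of real forms of degree $L$ in $X_0,\dots,X_d$. It is an irreducible representation of $GL_{d+1}(\mathbb R)$ of dimension $N_L$.

**Lemma 5.1 (Spanning by generic images; cf. [1, 4]).** *Let $T\subset W_L$ be a subspace of dimension $t\ge1$, and let $m=\lfloor N_L/t\rfloor+t-1$. Then $g_1T+\dots+g_mT=W_L$ for some $g_1,\dots,g_m\in GL_{d+1}(\mathbb R)$.*

*Proof.* Let $\mathbb K\subset\mathbb R$ be the countable field generated by the coefficients of a basis of $T$. Call a tuple of real matrices $\mathbf g=(g_1,\dots,g_j)$ *generic* if its entries are algebraically independent over $\mathbb K$. Put $S(\mathbf g)=\sum_ig_iT$.

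A matrix whose entries are polynomials in $\mathbf g$ over $\mathbb K$ attains its largest rank at every generic tuple. Hence
$$
r_j=\dim S(\mathbf g),\qquad b_j=\dim\big(T\cap S(\mathbf g)\big)
$$
do not depend on the generic $j$-tuple. The sequence $b_j$ is nondecreasing, and $b_0=0$. By irreducibility, $r_j=N_L$ for large $j$.

If $(\mathbf g,g)$ is generic, then so is $(g^{-1}g_1,\dots,g^{-1}g_j)$. It follows that
$$
r_{j+1}-r_j=t-b_j. \tag{5.1}
$$

We claim that $0<b_j=b_{j+1}$ implies $b_j=t$. Under this hypothesis, extending a generic $j$-tuple to a generic $(j+1)$-tuple does not change $T\cap S(\mathbf g)$. Given two generic $j$-tuples, choose a third whose entries are algebraically independent over the field that both generate over $\mathbb K$. We can pass from either tuple to the third by repeatedly adding one matrix and deleting another. Thus $Z=T\cap S(\mathbf g)$ is the same nonzero subspace for all generic $j$-tuples.

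Fix a generic tuple $(\mathbf g,g)$ of length $j+1$. Applying the last statement to $(g^{-1}g_1,\dots,g^{-1}g_j)$ gives $gZ\subset S(\mathbf g)$. Both $Z$ and $S(\mathbf g)$ are defined over $\mathbb K(\mathbf g)$, so this inclusion is a system of polynomial equations in $g$ over that field. By algebraic independence, it holds for every matrix $g$. Irreducibility now gives $S(\mathbf g)=W_L$, and the claim follows.

Consequently, $b_j$ takes each of the values $1,\dots,t-1$ at most once. By (5.1), it takes the value $0$ at most $\lfloor N_L/t\rfloor$ times. Hence $b_j=t$ for all $j\ge m$, and (5.1) gives $r_m=N_L$. ∎

### 5.2. A small null stencil with many tangent directions

**Theorem 5.2 (Product stencil).** *Let $L\ge3$, and let $k\ge1$ be an integer with $2k+1\le d$. Then*
$$
R(d,L)\le\frac{k+2}{k}\cdot\frac{N_L}{d-2k}+(d+1)(k+2)^4(L-2)^2. \tag{5.2}
$$

*Proof.* **Step 1: projective invariance.** Put $\ell_z=X_0+\sum_iz_iX_i$. Identify $\Pi_L^*$ with $W_L$ by the isomorphism that sends $\delta_z$ to $\ell_z^L$. If all the weights of a stencil are nonzero, the range of $DM_L$ at that stencil is
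$$
T=\sum_j\ell_{z_j}^{L-1}\,W_1. \tag{5.3}
$$
Let $g\in GL_{d+1}(\mathbb R)$ be such that each $g\ell_{z_j}$ has a nonzero coefficient $\rho_j$ of $X_0$, and write $g\ell_{z_j}=\rho_j\ell_{z_j'}$. If $(c_j,z_j)_j$ is null, then so is $(c_j\rho_j^L,z_j')_j$, and the range of its differential is $gT$.

**Step 2: the small stencil.** Let $v_0,\dots,v_k$ be the vertices of a simplex in $\mathbb R^k$, with barycenter $\bar v$. Define measures on $\mathbb R^k$ and on $\mathbb R$ by
$$
\nu=\sum_{i=0}^k\delta_{v_i}-(k+1)\delta_{\bar v},\qquad \sigma=\sum_{i=0}^{L-3}(-1)^i\binom{L-3}{i}\delta_i.
$$
They annihilate the polynomials of degree less than $2$ and less than $L-3$, respectively. Hence $\nu\otimes\nu\otimes\sigma$ annihilates those of degree less than $L+1$. Placed in $\mathbb R^{2k+1}\times\{0\}\subset\mathbb R^d$, it is a null stencil with nonzero weights and
$$
p=(k+2)^2(L-2)
$$
nodes.

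**Step 3: its tangent space.** The functions on the support of $\nu$ have a basis consisting of $1$, the $k$ coordinates, and a product of two distinct barycentric coordinates. The functions on the support of $\sigma$ have a basis of monomials of degrees $0,\dots,L-3$.

In the resulting product basis, one element has degree $L+1$, at most $2k+1$ have degree $L$, and all the others have degree at most $L-1$. Evaluation of $\Pi_{L-1}$ at the nodes therefore has rank at least $p-2k-2$. This rank is the dimension of $U=\operatorname{span}_j\ell_{z_j}^{L-1}$.

The forms in $U$ involve only $X_0,\dots,X_{2k+1}$. By (5.3),
$$
T\supset X_0U\oplus\bigoplus_{i=2k+2}^dX_iU.
$$
Since $p-2k-2\ge pk/(k+2)$, the dimension $t$ of $T$ satisfies
$$
\frac{k}{k+2}(d-2k)\,p\le t\le(d+1)\,p. \tag{5.4}
$$

**Step 4: the union.** Take $g_1,\dots,g_m$ from Lemma 5.1. Spanning is an open condition, so we may perturb these matrices to meet the requirement of Step 1. Together, the $m$ transformed stencils form a null stencil whose differential has range $\sum_ig_iT=W_L$. It has $pm\le p(N_L/t+t)$ nodes, and (5.4) gives (5.2). ∎

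## 6. The optimal count and its consequences

### 6.1. The width of a collision

**Theorem 6.1 (Optimal neuron count).** *There is an absolute constant $C$ such that, for all $d\ge3$ and $L\ge3$,*
$$
\frac{N_L}{d+1}\le P_*(d,L)\le R(d,L)\le\frac{1}{d+1}\min\Big\{N_{L+d},\ \big(1+C(d+L)^{-1/11}\big)N_L\Big\}.
$$
*Every jet in $V_L$ has approximations of width $R(d,L)$ satisfying (2.1). Almost every jet in $V_L$ lies outside $\overline{\mathcal M_P}$ when $P<N_L/(d+1)$.*

*Proof.* By Propositions 2.1 and 3.1 and Theorem 4.2, it remains only to bound the relative excess
$$
\varepsilon=\frac{(d+1)R(d,L)}{N_L}-1.
$$

Suppose first that $L\ge d^{11/5}$. Theorem 4.2 gives
$$
1+\varepsilon\le\prod_{i=1}^d\Big(1+\frac d{L+i}\Big)\le e^{d^2/L}\le1+2L^{-1/11}.
$$
This suffices, because $d+L\le2L$.

Suppose next that $L<d^{11/5}$ and $d\ge5$. We have $N_L\ge c\,d^3L^2$ with an absolute constant $c>0$. Indeed, $N_L\ge d^3/6$ for $L=3,4$, and $N_L\ge\binom{L+d}{5}$ for $L\ge5$. Theorem 5.2 with $k=\lfloor d^{1/5}\rfloor$ then yields
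$$
\varepsilon\le C\Big(\frac1k+\frac kd+\frac{k^4}{d}\Big)\le C'd^{-1/5}.
$$
This suffices, because $d+L\le2d^{11/5}$.

The finitely many remaining pairs $(d,L)$ are covered by Theorem 4.2 after increasing the constant. ∎

**Remark 6.2 (The excluded cases and the second term).** Proposition 3.1(b) shows that both restrictions are necessary. It gives $P_*\ge2N_L/(d+1)$ when $L\in\{1,2\}$ or $d=1$. For $d=2$ it gives $P_*\ge\lfloor(L+2)^2/4\rfloor\sim N_L/2$.

For $d=3$ it gives $P_*\ge N_L/4+(L+1)(L+3)/8$. Combined with Theorem 4.2, this shows that
$$
P_*(3,L)-\tfrac14N_L\asymp L^2.
$$
Thus the order of the error term in the lattice construction is sharp in dimension three.

### 6.2. A sharp exponential state rate

If $u$ solves $-\Delta u+u=f$, the Ritz energy satisfies $J(v)-J(u)=\frac12\|v-u\|_{H^1}^2$. The best energy gap at width $P$ is therefore $\frac12\operatorname{dist}(u,\mathcal M_P)^2$. For $\beta>0$, let
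$$
\mathcal F_\beta=\big\{u\in H^1:\ \|u\|_{H^1}\le1,\ \operatorname{dist}(u,V_L)\le e^{-\beta L}\text{ for all }L\ge0\big\}.
$$
We compare the worst-case errors
$$
E_P=\sup_{u\in\mathcal F_\beta}\operatorname{dist}(u,\mathcal M_P),\qquad E_P^{\rm lin}=\inf_{\dim Y\le P}\ \sup_{u\in\mathcal F_\beta}\operatorname{dist}(u,Y),
$$
where $Y$ ranges over the linear subspaces of $H^1$.

**Theorem 6.3 (Trained centers and linear trial spaces).** *For fixed $d\ge3$ and $\beta>0$,*
$$
\lim_{P\to\infty}\frac{\log E_P}{P^{1/d}}=-\beta\big((d+1)!\big)^{1/d},\qquad \lim_{P\to\infty}\frac{\log E_P^{\rm lin}}{P^{1/d}}=-\beta\,(d!)^{1/d}.
$$

*Proof.* We use two facts: $N_L\sim L^d/d!$, and $\mathcal F_\beta$ contains the ball of radius $e^{-\beta L}$ in $V_L$.

*Linear spaces.* Let $N_{L-1}\le P<N_L$. The boundary of this ball contains a vector orthogonal to any given $Y$ of dimension at most $P$. The choice $Y=V_{L-1}$ gives the opposite estimate. Thus $e^{-\beta L}\le E_P^{\rm lin}\le e^{-\beta(L-1)}$, which proves the second limit.

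*Upper bound for $E_P$.* Take the largest $L$ with $N_{L+d}\le(d+1)P$. Then $V_L\subset\overline{\mathcal M_P}$ by Theorem 6.1. Hence $E_P\le e^{-\beta L}$, where $L\sim((d+1)!\,P)^{1/d}$.

*Lower bound for $E_P$.* We use Warren's counting method and his theorem [12]: if $m\ge n$, then $m$ real polynomials of degree at most $D\ge1$ in $n$ variables realize at most $(4eDm/n)^n$ sign vectors in $\{\pm1\}^m$.

Fix $0<\eta<1$ and put $n=(d+1)P$. Take the least $L$ with $N:=N_L\ge(1+\eta)n$. For large $P$, we have $N\le3n$.

Choose an $H^1$-orthonormal basis $\phi_1,\dots,\phi_N$ of $V_L$. Since $(1-\Delta)\phi_i\in V_{L+2}$, formula (3.1) applies to the coordinates $(v,\phi_i)_{H^1}$ of $v\in\mathcal M_P$. They are polynomials of degree at most $L+3$ in the $n$ real variables $(w_je^{-|x_j|^2/8},x_j)_j$.

In these coordinates, the cube $[-\rho,\rho]^N\subset V_L$, with $\rho=e^{-\beta L}N^{-1/2}$, lies in $\mathcal F_\beta$. Divide it into $K^N$ equal open subcubes by $N(K+1)$ hyperplanes. By Warren's theorem, the orthogonal projection of $\mathcal M_P$ meets at most $\big(24e(L+3)K\big)^n$ of them.

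Let $K$ be the least integer with $K^\eta>24e(L+3)$. The last number is then smaller than $K^N$, so some subcube is missed. Its center is at distance at least $\rho/K$ from $\mathcal M_P$. Therefore
$$
\log E_P\ge-\beta L-O_{d,\eta}(\log L),\qquad L\sim\big((1+\eta)(d+1)!\,P\big)^{1/d}.
$$
Letting $P\to\infty$ and then $\eta\to0$ completes the proof. ∎

The lower bound allows arbitrary weights and centers. On this exponential scale, $P$ Gaussians with free centers match the best linear space of dimension $(d+1)P$.

### 6.3. Sums of powers and signed cubature

The *Waring rank* of a form of degree $L$ over a field is the least number of $L$th powers of linear forms of which it is a linear combination.

**Corollary 6.4 (Maximal Waring rank).** *Let $d\ge3$ and $L\ge3$. Over either $\mathbb R$ or $\mathbb C$, the maximal Waring rank of forms of degree $L$ in $d+1$ variables lies between $N_L/(d+1)$ and $R(d,L)$. It is therefore $(1+o(1))N_L/(d+1)$ as $d+L\to\infty$.*

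*Proof.* Over $\mathbb R$, the upper bound is Proposition 2.1(a) under the identification $\delta_z\mapsto\ell_z^L$. A real regular null stencil is also a regular zero of the complexified moment map, so the same argument applies over $\mathbb C$.

For the lower bound, the forms of rank at most $P$ lie in finitely many images of polynomial maps $(\ell_1,\dots,\ell_P)\mapsto\sum_j\pm\ell_j^L$, each in $(d+1)P$ variables. These images cannot fill a space of larger dimension. The asymptotic formula follows from Theorem 6.1. ∎

For example, every real cubic in $n$ variables is a sum of at most $(1+o(1))n^2/6$ cubes of real linear forms, whereas [3] gives $(1+o(1))n^2/3$. Proposition 2.1(a) also shows that every measure with finite moments up to degree $L$ has a cubature formula of that degree with at most $R(d,L)$ real nodes and signed weights.

## 7. Scope, limitations, and open directions

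- **Exact counts.** We determine the leading term of $P_*(d,L)$, and the order of the second term when $d=3$. For fixed $d\ge4$, we do not know whether $P_*(d,L)-N_L/(d+1)$ stays bounded. The exponent $1/11$ has not been optimized.

- **Conditioning.** The powers of $h$ in (2.1) are explicit, but we do not estimate the constants in terms of $d$ and $L$. The lattice stencil uses widely separated scales. We make no claim about its floating-point behavior, or about whether training finds it.

- **Other kernels.** The upper bounds on $P_*$ use only Taylor's formula for translations, so they hold for any kernel in $H^{L+2}(\mathbb R^d)$. Our proofs of the lower bounds on $P_*$ and $E_P$ use the Gaussian identity (3.1).

- **Sobolev rates.** In a fixed dimension, the smaller count changes only the constants in the algebraic and logarithmic estimates of [13]. It changes the exponential rate on the classes of Theorem 6.3.

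## 8. Conclusion

For $d\ge3$ and $L\ge3$, freeing the centers divides the width needed for Gaussian jets by $d+1$ asymptotically, and no larger factor is possible. The reason is the existence of a stencil whose moments all cancel while nearly all of its parameters act independently. Every jet is a limit of rescaled perturbations of that one stencil.

## References

[1] B. Ådlandsvik, Varieties with an extremal number of degenerate higher secant varieties, *J. Reine Angew. Math.* 392 (1988), 16–26.

[2] J. Alexander and A. Hirschowitz, Polynomial interpolation in several variables, *J. Algebraic Geom.* 4 (1995), 201–222.

[3] G. Blekherman and Z. Teitler, On maximum, typical and generic ranks, *Math. Ann.* 362 (2015), 1021–1031.

[4] A. T. Blomenhofer and A. Casarotti, Nondefectivity of invariant secant varieties, arXiv:2312.12335.

[5] A. De Paris, The asymptotic leading term for maximum rank of ternary forms of a given degree, *Linear Algebra Appl.* 500 (2016), 15–29.

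[6] J. Draisma, A tropical approach to secant dimensions, *J. Pure Appl. Algebra* 212 (2008), 349–363.

[7] D. Fernández, Singular parameters and missing limits in neural PDE solvers, arXiv:2610.06770.

[8] D. Fernández and E. Zuazua, Adaptive Gaussian approximation of elliptic problems, arXiv:2612.04331.

[9] A. Iarrobino, Compressed algebras: Artin algebras having given socle degrees and maximal length, *Trans. Amer. Math. Soc.* 285 (1984), 337–378.

[10] J. N. Lyness, Symmetric integration rules for hypercubes III. Construction of integration rules using null rules, *Math. Comp.* 19 (1965), 625–637.

[11] B. Sturmfels, Viro's theorem for complete intersections, *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* (4) 21 (1994), 377–386.

[12] H. E. Warren, Lower bounds for approximation by nonlinear manifolds, *Trans. Amer. Math. Soc.* 133 (1968), 167–178.

[13] E. Zuazua, The coercivity gap in neural PDE solvers: parameter escape and state convergence, arXiv:2606.04018.
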